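# H+1 HEADS VERSUS H HEADS, ONE GATE AT A TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof that each additional head strictly increases the power of one-layer transformers with a feed-forward block. The lower bound needs no Ramsey theory: a single restriction lemma removes the ReLU gates one by one.

&nbsp;

Can a feed-forward block make up for a missing attention head? Without such a block, heads form a strict hierarchy. Tesfaye et al. (2026) separated one head from two, and Rajaraman et al. (2026) showed that parity on $k$ bits takes exactly $k$ heads. A feed-forward block can memorize these fixed-length examples. The manuscript *H+1 heads express more than H heads* (Anonymous, 2026) proved that the hierarchy survives nonetheless. Its separating language, $\mathsf{PowGraph}_k$, compares the Hamming weight of one word with the $k$-th power of the weight of another.

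That lower bound treats the whole feed-forward block at once. It collects polynomials for all activation patterns and iterates the Product Ramsey theorem until their signs depend only on the two weights. It then symmetrizes, and counts exceptional scales to find one at which every polynomial has a dominant monomial.

**Main result:** We reprove both halves of the theorem, for the same language and the same model. For every $k\ge2$,

- fewer than $k$ heads do not suffice for $\mathsf{PowGraph}_k$ (the lower bound),
- $k$ heads suffice, with a length-independent encoding and a linear readout (the upper bound).

Our lower bound handles one polynomial at a time, starting from an input where its absolute value is largest. This removes the list of activation patterns, the Ramsey argument and the analysis of scales. The only outside tool is Lagrange's interpolation formula. The upper bound also becomes shorter, since each head uses just two attention weights.

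**Related work** Kozachinskiy et al. (2026) wrote head outputs as ratios of affine functions, and Hsu (2026) derived degree bounds from this form. Proposition 2.1 is this known reduction. The separation of one head from two by van Doornmalen et al. (2026) also allows a feed-forward block, and it too uses Ramsey's theorem. They credit the general hierarchy to Steifer & Naskręcki (2026).

Our restriction lemma borrows three ideas. Symmetrization is due to Minsky & Papert (1988). The observation that degree below $k$ keeps the exponents $\alpha+k\beta$ distinct comes from Anonymous (2026). Step 2 is the block-sensitivity argument of Nisan & Szegedy (1994), in the form that Kothari et al. (2026, Corollary 1 and Lemma 2) apply at the maximum of a polynomial. What we add is a way to pass from that maximum to the curve $|y|=|x|^k$, which lets the argument be repeated.

Removing gates by restrictions is a standard method in circuit complexity; see, for example, Kane & Williams (2016). Partial fractions were used for upper bounds by both Rajaraman et al. (2026) and Anonymous (2026). As in the latter, our encoding is not additive.

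## 1 MODEL AND MAIN RESULT

Let $|x|$ denote the number of ones in a binary word $x$. For $x,y\in\{0,1\}^N$, put

$$\mathsf{PowGraph}_{k,N}(x,y)=\mathbf 1\{|y|\ge|x|^k\}.$$

We identify the pair $(x,y)$ with the input $z=(x_1,y_1,\dots,x_N,y_N)$.

The model is that of Anonymous (2026). For each $N$, a one-layer transformer has an arbitrary embedding $e_N:\{1,\dots,2N\}\times\{0,1\}\to\mathbb R^D$ and a readout position $\rho_N$. Head $h$ outputs

$$\mathcal H_h(z)=\frac{\sum_{i=1}^{2N}\omega_{h,i}\,W_V^he_N(i,z_i)}{\sum_{i=1}^{2N}\omega_{h,i}},\qquad \omega_{h,i}=\exp\big\langle W_Q^he_N(\rho_N,z_{\rho_N}),\,W_K^he_N(i,z_i)\big\rangle. \tag{1}$$

The head outputs enter a finite feed-forward network of affine maps and ReLU gates with one real output. We set $T_N(z)=1$ if that output is positive and $T_N(z)=0$ otherwise. The dimensions, the matrices and the network do not depend on $N$. The transformer *computes* $\mathsf{PowGraph}_k$ if $T_N=\mathsf{PowGraph}_{k,N}$ for all $N\ge1$.

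**Theorem 1.1.** *For $k\ge2$, every one-layer transformer that computes $\mathsf{PowGraph}_k$ has at least $k$ heads.*

**Theorem 1.2.** *For $k\ge2$, some one-layer transformer with $k$ heads computes $\mathsf{PowGraph}_k$.*

## 2 THE LOWER BOUND

Throughout, degree means total degree, and the sign of a number is $-1$, $0$ or $1$.

### 2.1 FROM HEADS TO ONE POLYNOMIAL

**Proposition 2.1.** *Fix $N$. On inputs with $z_{\rho_N}=0$, any affine function of the outputs of $H$ heads has the same sign as some polynomial in $z$ of degree at most $H$.*

*Proof.* With the readout bit fixed, each summand in (1) depends on a single bit and is therefore affine in it. So the function equals $c+\sum_{h=1}^H A_h(z)/Z_h(z)$, where $A_h,Z_h$ are affine and $Z_h>0$ on these inputs. Multiply by $Z_1\cdots Z_H$. □

**Plan of the lower-bound proof.** We restrict the input to smaller and smaller subcubes, keeping their bottom and top corners on the curve $|y|=|x|^k$. The target is never constant on such a subcube. Section 2.2 shows that one restriction makes the sign of a given polynomial of degree less than $k$ constant. Section 2.3 applies this to each gate in turn and then to the output, which makes the transformer constant.

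### 2.2 FIXING ONE SIGN

Fix $k\ge2$ and a positive integer $R$. An input $(x,y)$ is *tight* if $|y|=|x|^k$, and its *level* is then $|x|$. Let $z^-=(x^-,y^-)$ and $z^+=(x^+,y^+)$ be tight inputs of levels $a^-<a^+\le R$, with $z^-\le z^+$ coordinatewise. We call the set of inputs

$$[z^-,z^+]=\{z: z^-\le z\le z^+\}$$

a *box* of *width* $a^+-a^-$. Its *free* positions are those where $z^-$ and $z^+$ differ. The target is not constant on any box, since it is $1$ at $(x^-,y^-)$ and $0$ at $(x^+,y^-)$.

Write $\|g\|$ for the sum of the absolute values of the coefficients of a polynomial $g$. If $g\in\mathbb R[t]$ has degree less than $K$, and $t_1,\dots,t_K\in[0,1]$ are pairwise at least $1/\ell$ apart, then

$$\|g\|\le K(2\ell)^{K-1}\max_i|g(t_i)|. \tag{2}$$

Indeed, in Lagrange's formula $g(t)=\sum_i g(t_i)\prod_{j\ne i}\frac{t-t_j}{t_i-t_j}$, each fraction has norm at most $2\ell$, and the norm is submultiplicative.

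**Lemma 2.2.** *Every positive integer $L$ has a positive multiple $L'$, depending only on $k$ and $L$, for which the following holds. If $L'$ divides $R$ and $p(z)$ is a polynomial of degree less than $k$, then every box of width $R/L$ contains a box of width $R/L'$ on which $p$ has constant sign.*

*Proof.* Put

$$K=k^2,\qquad \ell=4KL,\qquad C=(2\ell)^K,\qquad m=C^2+1,\qquad L'=\ell m.$$

Let $[z^-,z^+]$ be the given box. Call the $4K$ integers $a^-,\ a^-+R/\ell,\ \dots,\ a^+-R/\ell$ the *test levels*. By (2), for every $g\in\mathbb R[t]$ of degree less than $K$,

$$\text{any $K$ test levels include a level $a$ with }\ |g(a/R)|\ge\|g\|/C. \tag{3}$$

If $p$ vanishes on the whole box, any box of width $R/L'$ inside it will do. Otherwise, scale $p$ so that the maximum of $|p|$ on the box is $1$, attained at $z^*=(x^*,y^*)$.

*Step 1: the box contains a tight input $w$, at a test level, with $|p(w)|\ge1/C$.*

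Sort the test levels $a$ into four classes, according to whether $a\ge|x^*|$ and whether $a^k\ge|y^*|$. Fix a class with at least $K$ members. Let $X$ be the set of free zeros of $x^*$ if $a\ge|x^*|$ in this class, and the set of free ones of $x^*$ otherwise. Define $Y$ from $y^*$ in the same way, using the second comparison.

Starting from $z^*$, flip a uniformly random $i$-element subset of $X$ and, independently, a uniformly random $j$-element subset of $Y$. The resulting input $(x,y)$ lies in the box and has weights $|x^*|\pm i$ and $|y^*|\pm j$, with signs fixed by the class. For each $a$ in the class, some choice of $i,j$ makes these weights $a$ and $a^k$, because $a^-\le a\le a^+$.

Expand $p$ as a multilinear polynomial in the indicators of the flips. A product of $\alpha$ indicators from $X$ and $\beta$ indicators from $Y$ has mean

$$\frac{\binom i\alpha\binom j\beta}{\binom{|X|}\alpha\binom{|Y|}\beta},$$

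a polynomial of degree $\alpha+\beta$ in $i,j$. After an affine change of variables, the mean of $p$ is therefore a polynomial $q(u,v)$ of degree less than $k$ in $u=|x|/R$ and $v=|y|/R^k$. The choice $i=j=0$ gives $|q|=1$ at a point of $[0,1]^2$, so $\|q\|\ge1$.

Now let $g(t)=q(t,t^k)$. The monomial $u^\alpha v^\beta$ becomes $t^{\alpha+k\beta}$. Since $\alpha,\beta<k$, these exponents are distinct and less than $K$. Hence $\|g\|=\|q\|\ge1$, and (3) gives a level $a$ in our class with $|g(a/R)|\ge1/C$. But $g(a/R)$ is an average of $p$ over tight inputs of level $a$ in the box, so one of them serves as $w$.

*Step 2: $p$ has constant sign on a box of width $d=R/L'$ with bottom corner $w$.*

Replacing $p$ by $-p$ if necessary, assume $p(w)\ge1/C$. Since $a+md\le a^+$, the input $w$ has at least $md$ free zeros in its first word. In its second word it has at least

$$(a+md)^k-a^k\ \ge\ m\big((a+d)^k-a^k\big)$$

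free zeros, where the inequality is convexity. Choose disjoint sets $U_1,\dots,U_m$ of free zeros of $w$, each with $d$ positions in the first word and $(a+d)^k-a^k$ in the second. Writing $\mathbf 1_U$ for the indicator vector of $U$, we obtain $m$ boxes $[w,\,w+\mathbf 1_{U_i}]$ of width $d$ inside the given box. We claim that $p$ is positive throughout one of them.

If not, pick $S_i\subseteq U_i$ with $p(w+\mathbf 1_{S_i})\le0$ for each $i$. Write

$$f(\xi)=p\Big(w+\sum_{i=1}^m\xi_i\mathbf 1_{S_i}\Big),\qquad \xi\in\{0,1\}^m,$$

as a multilinear polynomial of degree less than $k$, and let $r(t)=f(t,\dots,t)$. For $t\in[0,1]$, the value $r(t)$ is the mean of $f$ over independent Bernoulli$(t)$ bits. Thus $|r(t)|\le1$, and (3) gives $\|r\|\le C$. On the other hand, the coefficient of $t$ in $r$ is

$$\sum_{i=1}^m\big(p(w+\mathbf 1_{S_i})-p(w)\big)\le-\frac mC<-C,$$

a contradiction. □

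### 2.3 CONCLUSION

*Proof of Theorem 1.1.* Take a transformer with fewer than $k$ heads and $s$ ReLU gates. Let $\varphi_1,\dots,\varphi_s$ be the inputs to these gates in order of evaluation, and let $\varphi_{s+1}$ be the output of the network. Using Lemma 2.2, define

$$L_0=1,\qquad L_{j+1}=L_j',\qquad R=L_{s+1},$$

and fix any $N>R^k$. Let $\mathcal B_0$ be a box from the all-zero input to a tight input of level $R$ whose readout bit is zero. The readout bit is then zero throughout $\mathcal B_0$.

Suppose that $0\le j\le s$ and that $\mathcal B_j\subseteq\mathcal B_0$ is a box of width $R/L_j$ on which each of $\varphi_1,\dots,\varphi_j$ has constant sign. On this box, each of the first $j$ gates acts as the identity or as zero. So $\varphi_{j+1}$ agrees there with an affine function of the head outputs. Proposition 2.1 and Lemma 2.2 give a box $\mathcal B_{j+1}\subseteq\mathcal B_j$ of width $R/L_{j+1}$ on which $\varphi_{j+1}$ also has constant sign.

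In the end $T_N$ is constant on the box $\mathcal B_{s+1}$, whereas $\mathsf{PowGraph}_{k,N}$ is not. □

**Remark.** The constants satisfy $8KL'\le(8KL)^{2K+2}$, so the transformer fails at every $N>(8k^2)^{k(2k^2+2)^{s+1}}$. The proof looks at only one length. For fixed $k$, a transformer with fewer than $k$ heads thus needs $\Omega(\log\log N)$ ReLU gates, even if its weights and dimensions may depend on $N$.

## 3 THE UPPER BOUND

*Proof of Theorem 1.2.* Read out at position $n=2N$. Give the bit $b$ at position $i$ the following key $\kappa$ and value $\nu$:

| | key $\kappa(i,b)$ | value $\nu(i,b)$ |
|---|---|---|
| $i$ odd (a bit of $x$) | $b$ | $(b-1,\ 0)$ |
| $i$ even (a bit of $y$) | $0$ | $\big(1,\ b+\tfrac12\mathbf 1\{i=2\}\big)$ |

For $j=1,\dots,k$, head $j$ uses these keys and values with the query $\log(1+jn)$. All three are coordinate projections of the length-independent embedding

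$$e(i,b)=\big(\kappa(i,b),\ \nu(i,b),\ \log(1+i),\ \log(1+2i),\ \dots,\ \log(1+ki)\big)\in\mathbb R^{k+3}.$$

In head $j$, the ones of $x$ get weight $1+jn$ and all other tokens get weight $1$. The denominator in (1) is therefore $n(1+j|x|)$. The ones of $x$ have value zero, so the numerator is the unweighted sum of all values. Hence

$$\mathcal H_j(z)=\frac{\big(|x|,\ |y|+\tfrac12\big)}{n(1+j|x|)}.$$

The polynomial $Q(t)=\prod_{j=1}^k(1+jt)$ has $k$ distinct real roots. Partial fractions give real constants $\lambda_j,\mu_j$, depending only on $k$, with

$$\frac{t^{k-1}}{Q(t)}=\sum_{j=1}^k\frac{\lambda_j}{1+jt},\qquad \frac1{Q(t)}=\sum_{j=1}^k\frac{\mu_j}{1+jt}.$$

Let the network output

$$\sum_{j=1}^k\big\langle(-\lambda_j,\mu_j),\,\mathcal H_j(z)\big\rangle=\frac{|y|+\tfrac12-|x|^k}{n\,Q(|x|)}.$$

Since $Q(|x|)>0$ and $|x|,|y|$ are integers, this is positive if and only if $|y|\ge|x|^k$. □

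## AI TOOLS USAGE

This note, including its proofs, was produced by an AI model. The proofs have not been checked in a proof assistant.
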